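# Barycentric Broadcasts in Min-max DMPC: A Sharp Worst-case Performance Ratio for Uncertain Linear Agents

Claude

*Autonomous unpublished manuscript*

**Abstract.** In min-max distributed model predictive control (DMPC), an agent optimizes against a whole family of predicted trajectories but broadcasts only one. This paper asks which trajectory should be sent and how much the team loses as a result. We consider linear agents with parametric and additive uncertainties, convex local constraints and symmetric quadratic coupling over a finite horizon. The benchmark is the least worst-case team cost of jointly designed policies in which each agent feeds back its own disturbances. We propose to broadcast the *barycenter*, the mean trajectory under a least favorable disturbance distribution. With the usual local cost, every equilibrium of this exchange is within a factor 9 of the benchmark, and 9 is sharp. If the agents track midpoints, the factor becomes $1+\gamma\le2$, where $\gamma$ bounds the share of the coupling in the state weights. For $\gamma<1$, an asynchronous negotiation with bounded delays approaches this factor in a time independent of the network size and the horizon. No scheme with a bounded number of communication rounds can guarantee a smaller factor, whatever its messages. Neither can a centralized polynomial-time algorithm, unless P = NP. Finally, a family of two-agent examples shows that worst-case and nominal broadcasts can lose an unbounded factor in closed loop.

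## I. Introduction

DMPC coordinates multi-agent systems (MAS) through the exchange of predicted trajectories [2]. Without uncertainty, a plan determines one trajectory and the content of a message is clear. With uncertainty, a plan determines one trajectory for each disturbance sequence. Tube-based methods coordinate the agents through nominal or reference trajectories [3], [4], while the methods in [5], [6] exchange sets. In the self-triggered min-max DMPC of Wei, Zhang and Shi [1], each agent sends the trajectory generated by its own maximizing disturbance, and its neighbors track that trajectory as if it were certain. They prove recursive feasibility and practical stability, and assess performance by simulation.

This design raises a question. The disturbance that is worst for one agent need not be worst for the team, and it is often not unique. *Can any single trajectory represent a min-max plan well enough to guarantee the worst-case cost of the team?*

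Existing performance results concern other settings. The set-exchange design in [6] is a conservative approximation of a centralized problem whose objective is a sum of individual worst cases. Unconstrained minimax teams with an induced-norm criterion are solved by semidefinite programming in [7]. Semidefinite relaxation also approximates the maximum of a convex quadratic form over a box within $\pi/2$ [8], through a centralized computation. Closest in spirit is the work of Bougeret, Omer and Poss [9] on selecting subgraphs whose vertices have uncertain locations. They show that representing each uncertainty set by its geometric median can be arbitrarily bad, and they obtain constant ratios from maximal distances between pairs of sets. We know of no earlier constant-factor guarantee, or matching impossibility result, for min-max DMPC.

This paper makes three contributions, for uncertain linear agents with convex policy sets and symmetric quadratic coupling.

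- The barycentric broadcast is introduced. Its equilibria exist and are within a sharp factor 9 of the best jointly designed local policies over the horizon. Midpoint tracking lowers the factor to $1+\gamma$. In contrast, the worst-case and nominal broadcasts can lose an unbounded factor in the algorithm of [1].
- For $\gamma<1$, the factor $1+\gamma$ is approached by an asynchronous negotiation with bounded delays, carried out at a fixed initial state. For finite disturbance sets, self-triggered execution over the horizon multiplies the bound by at most the scheduler parameter $\hbar$.
- For every $\gamma$, the factor $1+\gamma$ cannot be improved by any scheme with boundedly many rounds. For rational $\gamma$, it cannot be improved in polynomial time unless P = NP. These lower bounds use parametric uncertainty and matrix weights.

Section II formulates the problem, and Section III describes the method. Section IV proves the upper and lower bounds. Section V solves the two-agent example, and Section VI concludes.

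We write $\|x\|_Q^2=x^{\mathrm T}Qx$ for $Q\succeq0$, and $[q]=\{1,\dots,q\}$. Expectation is denoted by $\mathbb E$.

## II. Preliminaries and Problem Formulation

### A. Preliminaries

**Lemma 1** [18]. *Consider a game with finitely many players whose strategy sets are nonempty compact convex subsets of locally convex Hausdorff spaces. If each player's cost is jointly continuous and convex in that player's own strategy, then a pure Nash equilibrium exists.*

The agents are the vertices of a finite undirected graph $(\mathcal M,\mathcal E)$, and $\mathcal N_i$ is the set of neighbors of agent $i$. The dynamics are
$$x_i(s+1)=A_i(d_i(s))x_i(s)+B_i(d_i(s))u_i(s)+w_i(d_i(s)),\tag{1}$$
where $d_i(s)$ lies in a nonempty compact set $\mathbb D_i$ and $A_i,B_i,w_i$ are continuous. The horizon $N$ and the initial states are fixed.

A policy $\pi_i\in\Pi_i$ maps the past disturbances of agent $i$ to its inputs. Together with a sequence $\mathbf d_i\in\mathbb D_i^N$, it determines an input sequence $U_i(\pi_i,\mathbf d_i)$ and a state sequence $X_i(\pi_i,\mathbf d_i)$.

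**Assumption 1.** Each $\Pi_i$ is a nonempty compact convex subset of a Euclidean space. The map $U_i$ is continuous, and affine in $\pi_i$.

By (1), $X_i$ is then also continuous and affine in $\pi_i$. The assumption covers open-loop inputs and bounded affine disturbance feedback under robust convex constraints. For finite $\mathbb D_i$ it covers the *full feedback class* [19]. This class consists of all causal policies that robustly satisfy compact convex input constraints and closed convex state and terminal constraints.

All weights are positive semidefinite, and $Q_{ij}=Q_{ji}$. Define
$$\phi_i(X_i,U_i)=\sum_{s=0}^{N-1}\big(\|x_i(s)\|_{Q_i}^2+\|u_i(s)\|_{R_i}^2\big)+\|x_i(N)\|_{P_i}^2,\qquad \|Z\|_{ij}^2=\sum_{s=0}^{N-1}\|z(s)\|_{Q_{ij}}^2 .$$
The *coupling share* is any $\gamma\in(0,1]$ such that
$$\sum_{j\in\mathcal N_i}Q_{ij}\preceq\gamma\Big(Q_i+\sum_{j\in\mathcal N_i}Q_{ij}\Big),\qquad i\in\mathcal M.\tag{2}$$
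The value $\gamma=1$ is always admissible, and some $\gamma<1$ is admissible if every $Q_i$ is positive definite. For arbitrary sequences $Z$ and $U$, (2) implies
$$(1-\gamma)\sum_{j\in\mathcal N_i}\|Z\|_{ij}^2\le\gamma\,\phi_i(Z,U).\tag{3}$$

### B. Problem formulation

The team cost, its worst case and the benchmark are
$$J(\pi,\mathbf d)=\sum_i\phi_i+\sum_{\{i,j\}\in\mathcal E}\|X_i-X_j\|_{ij}^2,\qquad W(\pi)=\max_{\mathbf d}J(\pi,\mathbf d),\qquad W^*=\min_{\pi\in\prod_i\Pi_i}W(\pi).$$
The maximum is taken over the disturbances of all agents jointly. The goal is to keep $W(\pi)/W^*$ small when each agent solves only its own min-max problem and each message is one trajectory.

The benchmark is designed centrally, but each of its policies reacts only to local disturbances, as the predicted policies in [1] do. For open-loop policy sets, $W^*$ is the value of the fully centralized min-max problem.

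Several constructions use *one-step agents*, for which $N=2$, $x_i(0)=0$, $A_i=0$ and $P_i=0$. The input $u_i(1)$ affects no weighted state and is fixed at a value of zero cost. Only $u_i:=u_i(0)$, $d_i:=d_i(0)$ and $x_i(1)$ then matter.

### C. Asynchronous communication with delays

The agents negotiate over ticks $k=0,1,\dots,K$. Agent $i$ keeps a trajectory $y_i(k)$, and the initial values $y_i(0)=0$ count as messages known to all. At its own triggering ticks, which include $0$, the agent solves a local problem and sends $y_i(k)$ with the time stamp $k$. Between these ticks it holds its last solution.

**Assumption 2.** There is an integer $\tau\ge0$ such that the solution held by any agent at tick $k$ was computed from one message of each neighbor with a stamp in $[k-\tau,k]$. The final messages $y_i(K)$ are delivered.

If triggering intervals are at most $\bar H$, delays are at most $\bar\tau$ and the newest messages are used, one may take $\tau=2\bar H+\bar\tau$. Messages need not arrive in order.

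## III. Barycentric Min-max DMPC

### A. Local optimization problem

Given references $r_i=(r_{ij})_{j\in\mathcal N_i}$, Problem $\mathcal P_i$ is
$$V_i(r_i)=\min_{\pi_i\in\Pi_i}\max_{\mathbf d_i}J_i(\pi_i,\mathbf d_i),\qquad J_i=\phi_i+\lambda\sum_{j\in\mathcal N_i}\|X_i-r_{ij}\|_{ij}^2.\tag{4}$$
Two ways of forming the references from the broadcasts $y$ are considered.

- *Direct tracking:* $\lambda=1$ and $r_{ij}=y_j$. This is the undiscounted local cost of [1].
- *Midpoint tracking:* $\lambda=2$ and $r_{ij}=(y_i+y_j)/2$.

The probability measures on $\mathbb D_i^N$ form a weak\* compact convex set. Lemma 1 therefore gives a saddle point $(\pi_i,p_i)$:
$$J_i(\pi_i,\mathbf d_i)\le V_i(r_i)=\mathbb E_{p_i}J_i(\pi_i,\cdot)\le\mathbb E_{p_i}J_i(\pi_i',\cdot)\qquad\text{for all }\mathbf d_i,\ \pi_i'.\tag{5}$$

**Definition 1.** The trajectory $b_i=\mathbb E_{p_i}X_i(\pi_i,\cdot)$ is a *barycenter* of $\mathcal P_i$. An *equilibrium* is a collection $(\pi_i,p_i,y_i)_{i\in\mathcal M}$ such that (5) holds for the references formed from $y$, and $y_i=b_i$ for all $i$.

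**Remark 1.** With finitely many scenarios, $\mathcal P_i$ minimizes $v$ subject to $J_i(\pi_i,\mathbf d_i)\le v$ for all $\mathbf d_i$. The Lagrange multipliers of these constraints form $p_i$, so a primal-dual solver supplies the barycenter. If the worst case is unique, the barycenter is the worst-case trajectory. The two messages differ only at ties, but min-max optimization tends to produce ties, as Section V illustrates.

### B. Self-triggered scheduler

For execution we use the scheduler of [1], which builds on [13], [14], with a shrinking horizon. Suppose that $\Pi_i$ is the full feedback class and the references are fixed. Let $V_i[t,x]$ be the min-max cost-to-go in (4) from state $x$ at time $t$. Let $V_i^H[t,x]$ be the corresponding value when the first $H$ inputs are open-loop and the first $H$ stage costs are divided by $\hbar\ge1$. Infeasible problems have value $+\infty$. At a triggering instant $t$, the agent applies the first
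$$H^*=\max\{H\in[\min(\bar H,N-t)]:V_i^H[t,x]\le V_i^1[t,x]\}\tag{6}$$
inputs of a minimizer for $V_i^{H^*}[t,x]$, and triggers again at $t+H^*$.

### C. Asynchronous algorithm

**Algorithm 1** (agent $i$; midpoint tracking; parameters $\alpha$ and $K$).

1. Set $y_i(0)=0$. For $k=0,\dots,K-1$, carry out Steps 2 and 3.
2. If $k$ is a triggering tick, take from each neighbor $j$ a received message $y_j(l)$, where $l$ may depend on $j$, and set $r_{ij}=(y_i(l)+y_j(l))/2$. Solve $\mathcal P_i$, let $b_i(k)$ be a barycenter, and send $(k,y_i(k))$. Otherwise set $b_i(k)=b_i(k-1)$.
3. Set $y_i(k+1)=(1-\alpha)y_i(k)+\alpha b_i(k)$.
4. Exchange $y_i(K)$ with the neighbors, fix $r_{ij}=(y_i(K)+y_j(K))/2$, and solve $\mathcal P_i$.
5. Apply the resulting policy, or run the scheduler (6) with these references.

## IV. Theoretical Analysis

The upper bounds use two known ideas. A worst case dominates the mean over independent random scenarios, as in [9]. Person-by-person optimality implies team optimality for smooth convex costs, as in Radner [10]. The barycenter is the message that connects these two facts. The analysis of Algorithm 1 follows the pattern of delayed subgradient methods [12], with subgradients of Danskin's type [11].

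### A. Performance of equilibria

Call the references *symmetric* if $r_{ij}=r_{ji}$ on every edge. For $\lambda=2$ and symmetric references, the inequality $\|X_i-X_j\|_{ij}^2\le2\|X_i-r_{ij}\|_{ij}^2+2\|X_j-r_{ij}\|_{ij}^2$ gives
$$J\le\sum_iJ_i\qquad\text{along all trajectories.}\tag{7}$$

Fix an equilibrium $(\pi,p,b)$ and draw the sequences $\mathbf d_i$ independently from the measures $p_i$. For any policies $\pi'$, with trajectories $X_i'$ and means $b_i'=\mathbb EX_i'$, define
$$\Gamma(\pi')=\sum_{\{i,j\}\in\mathcal E}\|b_i'-b_j'\|_{ij}^2,\qquad \Sigma(\pi')=\sum_i\sum_{j\in\mathcal N_i}\mathbb E\|X_i'-b_i'\|_{ij}^2,$$
$$G_\lambda(\pi')=\sum_i\mathbb E\phi_i+\Gamma(\pi')+\lambda\Sigma(\pi').$$

**Lemma 2.** *Under Assumption 1, for either tracking rule, $\pi$ minimizes $G_\lambda$ over $\prod_i\Pi_i$, and*
$$\sum_iV_i(r_i)=G_\lambda(\pi)+(2/\lambda-1)\Gamma(\pi).\tag{8}$$
*Moreover, $G_1(\pi')\le W(\pi')$ and $G_2(\pi')\le(1+\gamma)W(\pi')$ for every $\pi'$.*

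*Proof.* Separating mean and variance gives
$$\mathbb EJ_i(\pi_i',\cdot)=\mathbb E\phi_i+\lambda\sum_{j\in\mathcal N_i}\big(\mathbb E\|X_i'-b_i'\|_{ij}^2+\|b_i'-r_{ij}\|_{ij}^2\big).\tag{9}$$
Under both rules, $\lambda(b_i-r_{ij})=b_i-b_j$ at equilibrium. Hence the gradient of (9) at $\pi_i$ equals the partial gradient of $G_\lambda$ with respect to $\pi_i'$ at $\pi$. By (5), $\pi_i$ minimizes (9). Adding the first-order conditions yields $\nabla G_\lambda(\pi)^{\mathrm T}(\pi'-\pi)\ge0$ for all $\pi'$. Since $G_\lambda$ is a convex quadratic function, $\pi$ is a minimizer. Summing (9) at $\pi$ gives (8).

By independence, $G_1(\pi')=\mathbb EJ(\pi',\cdot)\le W(\pi')$. A variance is at most the corresponding second moment, so (3) gives $(1-\gamma)\Sigma\le\gamma\sum_i\mathbb E\phi_i$. Thus $\Sigma\le\gamma G_1$, and $G_2=G_1+\Sigma\le(1+\gamma)G_1$. ∎

**Theorem 1.** *Under Assumption 1, an equilibrium exists for each tracking rule.*

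1. *With direct tracking, every equilibrium satisfies $W(\pi)\le9W^*$. The constant 9 cannot be reduced.*
2. *With midpoint tracking, every equilibrium satisfies $W(\pi)\le\sum_iV_i(r_i)\le(1+\gamma)W^*$.*

*Proof.* **Existence.** Assign three players to agent $i$. The first chooses $\pi_i$ to minimize $\mathbb E_{p_i}J_i$, and the second chooses $p_i$ to maximize it. The third chooses $y_i$, in a closed ball containing all values of $X_i$, to minimize its Euclidean distance from $\mathbb E_{p_i}X_i$. Lemma 1 applies, and a Nash equilibrium satisfies Definition 1.

**Midpoint tracking.** Let $\pi^*$ attain $W^*$. By (7) and Lemma 2,
$$W(\pi)\le\sum_iV_i=G_2(\pi)\le G_2(\pi^*)\le(1+\gamma)W^*.$$

**Direct tracking.** Lemma 2 gives $\Gamma(\pi)\le G_1(\pi)\le G_1(\pi^*)\le W^*$, and then (8) gives $\sum_iV_i\le2W^*$. For any $\mathbf d$, write
$$X_i-X_j=\big[(X_i-b_j)-(X_j-b_i)\big]-(b_i-b_j).$$
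The squared seminorm of the bracket is at most $2\|X_i-b_j\|_{ij}^2+2\|X_j-b_i\|_{ij}^2$. Minkowski's inequality and (5) give
$$\sqrt{J(\pi,\mathbf d)}\le\Big(2\sum_iJ_i(\pi_i,\mathbf d_i)\Big)^{1/2}+\sqrt{\Gamma(\pi)}\le3\sqrt{W^*}.$$

**Sharpness of 9.** Take two scalar one-step agents with
$$x_i(1)=(-1)^{i+1}\big(1-d_i(4-u_i)\big),\qquad d_i\in[0,1],\quad u_i\in[0,4],$$
and weights $Q_i=0$, $Q_{12}=1$, $R_i=\eta>0$. Let $y_1(1)=1$ and $y_2(1)=-1$, with the other entries given by the trajectories for $u_i=0$ and zero disturbance. At $u_i=0$ the local cost is $(2-4d_i)^2$, which is maximal at $d_i=0$. At $d_i=0$ it is $4+\eta u_i^2$, which is minimal at $u_i=0$. Hence $u_i=0$, with $p_i$ the point mass at zero, is an equilibrium. The disturbance $d_1=d_2=1$ gives it a team cost of 36. The inputs $u_1=u_2=4$ show that $W^*\le4+32\eta$. Let $\eta\to0$. ∎

**Remark 2.** Let $\lambda=2$. For continuous nonlinear dynamics and arbitrary sets of continuous policies, with infima in place of minima, one still has
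$$W^*\le\inf_{r\ \mathrm{symmetric}}\sum_iV_i(r_i)\le(1+\gamma)W^*.$$
The left inequality is (7). For the right one, apply the proof of Theorem 1 to singleton policy sets, on which the affinity requirement is vacuous. Convexity is needed to make every equilibrium satisfy the bound.

### B. Performance of Algorithm 1

Let $\lambda=2$, $\gamma<1$ and $\mu=(1-\gamma)/(1+\gamma)$. Equip the collections $r=(r_{ij})$, symmetric or not, with the seminorm
$$\|r\|^2=2\sum_i\sum_{j\in\mathcal N_i}\|r_{ij}\|_{ij}^2$$
and its semi-inner product. For $z=(z_i)$, put $\hat z_{ij}=z_i$. The map $(\mathcal Sr)_{ij}=(r_{ij}+r_{ji})/2$ is a self-adjoint projection onto the symmetric references. With $\Phi=\sum_i\phi_i$, we have
$$F(r):=\sum_iV_i(r_i)=\min_\pi\max_{\mathbf d}\big(\Phi+\|\hat X-r\|^2\big),$$
and (3) gives
$$\mu\|\hat Z\|^2\le(1-\mu)\Phi(Z,U).\tag{10}$$

**Lemma 3.** *Under Assumption 1, let $b$ and $b'$ be collections of barycenters for $r$ and $r'$. Then*

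- (a) $|\sqrt{F(r')}-\sqrt{F(r)}|\le\|r'-r\|$;
- (b) $\|\hat b-r\|^2\le F(r)$ and $\mu\|\hat b\|^2\le F(r)$;
- (c) $\langle\hat b'-\hat b,r'-r\rangle\le(1-\mu)\|r'-r\|^2$.

*Proof.* The function $(\Phi+\|\hat X-r\|^2)^{1/2}$ is 1-Lipschitz in $r$, and maxima and minima preserve this property. This proves (a). Let $(\pi,p)$ and $(\pi',p')$ be the saddle points defining $b$ and $b'$. Part (b) follows from $F(r)=\mathbb E_p(\Phi+\|\hat X-r\|^2)$, Jensen's inequality and (10).

For (c), put $\xi=r'-r$ and $z=\mathbb E_p\hat X'-\hat b$. The quadratic function $\mathbb E_p(\Phi+\|\hat X-r\|^2)$ of the policies is minimized over a convex set at $\pi$. Its value at $\pi'$ therefore exceeds $F(r)$ by at least its second-order term, which by (10) satisfies
$$\mathbb E_p\big(\Phi(X'-X,U'-U)+\|\hat X'-\hat X\|^2\big)\ge\frac{\|z\|^2}{1-\mu}.$$
Consequently,
$$\begin{aligned}F(r')&\ge\mathbb E_p\big(\Phi(X',U')+\|\hat X'-r-\xi\|^2\big)\\&\ge F(r)+\frac{\|z\|^2}{1-\mu}-2\langle z+\hat b-r,\xi\rangle+\|\xi\|^2\\&\ge F(r)+2\langle r-\hat b,\xi\rangle+\mu\|\xi\|^2.\end{aligned}$$
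Exchanging $r$ and $r'$ and adding the two inequalities gives (c). ∎

**Theorem 2.** *Suppose that Assumptions 1 and 2 hold and $\gamma<1$. For $\varepsilon\in(0,1]$, run Algorithm 1 with*
$$\alpha=\frac{\varepsilon^2\mu^2}{45(\tau+1)},\qquad K\ge\frac{45(\tau+1)}{2\varepsilon^2\mu^3}\ln\frac{2}{\mu\varepsilon^2}.$$

1. *The policies of Step 4 satisfy $W(\pi)\le(1+\varepsilon)^2(1+\gamma)W^*$.*
2. *If each $\mathbb D_i$ is finite and each $\Pi_i$ is the full feedback class, then execution with (6) is recursively feasible. For every disturbance realization, its team cost is at most $\hbar(1+\varepsilon)^2(1+\gamma)W^*$.*

*Proof.* **Negotiation.** Fix a midpoint equilibrium with barycenters $b^*$ and references $m^*=\mathcal S\hat b^*$. Put $\nu=\sqrt{F(m^*)}$ and $\varrho=\nu/\sqrt\mu$. Theorem 1 gives $\nu^2\le(1+\gamma)W^*$.

Let $m_k=\mathcal S\hat y(k)$, and let $r_k$ collect the references for which the held barycenters $b(k)$ were computed. Step 3 implies
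$$m_{k+1}=m_k-\alpha g_k,\qquad g_k=\mathcal S\big(m_k-\hat b(k)\big).$$
Put $e_k=\|m_k-m^*\|$ and $\delta_k=\|r_k-m_k\|$. Each component of $r_k$ equals the same component of $m_l$ for some $l\in[k-\tau,k]$. Minkowski's inequality therefore gives
$$\delta_k\le\alpha\sum_{l=\max(0,k-\tau)}^{k-1}\|g_l\|.$$

We show by induction that $e_k\le\varrho$ and that $\|g_l\|\le3\varrho$ for $l<k$. For $k=0$, Lemma 3(b) gives $e_0\le\|\hat b^*\|\le\varrho$. Suppose the claim holds at $k$. Then $\delta_k\le3\alpha\tau\varrho\le\varrho/2$, and Lemma 3(a),(b) gives
$$\|\hat b(k)-r_k\|\le\nu+e_k+\delta_k\le\tfrac52\varrho.$$
It follows that $\|g_k\|\le3\varrho$ and
$$\|\hat b(k)-\hat b^*\|\le\|\hat b(k)-r_k\|+\|r_k-m^*\|+\|m^*-\hat b^*\|\le5\varrho.$$
Since $m_k-m^*$ is symmetric, Lemma 3(c) yields
$$\begin{aligned}\langle g_k,m_k-m^*\rangle&=e_k^2-\langle\hat b(k)-\hat b^*,m_k-m^*\rangle\\&\ge e_k^2-(1-\mu)(e_k+\delta_k)^2-5\varrho\delta_k\\&\ge\mu e_k^2-\tfrac{15}2\varrho\delta_k.\end{aligned}$$
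Hence
$$e_{k+1}^2\le(1-2\alpha\mu)e_k^2+45\alpha^2(\tau+1)\varrho^2=(1-2\alpha\mu)e_k^2+2\alpha\mu\cdot\frac{\varepsilon^2\nu^2}{2}.\tag{11}$$
The right side is a convex combination of two numbers not exceeding $\varrho^2$, which completes the induction.

Iterating (11) gives $e_K^2\le\exp(-2\alpha\mu K)\nu^2/\mu+\varepsilon^2\nu^2/2\le\varepsilon^2\nu^2$. By (7) and Lemma 3(a),
$$W(\pi)\le F(m_K)\le(1+\varepsilon)^2\nu^2\le(1+\varepsilon)^2(1+\gamma)W^*.\tag{12}$$

**Execution.** Let $\ell_i(s)$ be the realized stage cost in (4). Suppose that $V_i[t,x_i(t)]$ is finite at a triggering instant, as it is at $t=0$. For every disturbance, (6) gives
$$\frac1\hbar\sum_{s=t}^{t+H^*-1}\ell_i(s)+V_i[t+H^*,x_i(t+H^*)]\le V_i^{H^*}[t,x_i(t)]\le V_i^1[t,x_i(t)]\le V_i[t,x_i(t)].$$
Thus the constraints hold and the next problem is feasible. Summing over the triggering instants shows that the realized $J_i$ is at most $\hbar V_i[0,x_i(0)]$. Now use (7) and (12). ∎

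### C. Optimality of the factor $1+\gamma$

Following the model of [17], call a scheme *$T$-local* if the policy of agent $i$ is a function of $i$, the graph, a shared random variable, and the data of the agents within distance $T$. The data of an agent are its dynamics, initial state, policy set, own weights and incident edge weights. Every protocol with $T$ rounds of neighbor messages is $T$-local, whatever the size of the messages.

We encode constraint systems in quadratic costs, a device familiar from [15]. Take a bipartite graph with sides $\mathcal M_1,\mathcal M_2$ and at least one edge. Edges are written $\{i,j\}$ with $i\in\mathcal M_1$. A *system* assigns a map $\sigma_{ij}:[q]\to[q]$ to each edge. A labeling $(a_i)\in[q]^{\mathcal M}$ satisfies the edge if $\sigma_{ij}(a_i)=a_j$. The *value* of the system is the largest fraction of edges satisfied by one labeling.

Given $L\ge2$ systems $\sigma^1,\dots,\sigma^L$ on the same graph, define one-step agents as follows. The state space has an orthonormal basis $\mathsf e^t_{h,a}$, with $t\in\{1,2\}$, $h\in[L]$ and $a\in[q]$. The input $u_i$ lies in the probability simplex of $\mathbb R^L$, the disturbance is $d_i=(h_i,a_i)\in[L]\times[q]$, and
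$$x_i(1)=u_{i,h_i}\,\mathsf e^t_{h_i,a_i},\qquad i\in\mathcal M_t.$$
Define $C_{ij}\mathsf e^1_{h,a}=-\mathsf e^2_{h,\sigma^h_{ij}(a)}$ and $C_{ij}\mathsf e^2_{h,a}=\mathsf e^2_{h,a}$, and set
$$Q_{ij}=C_{ij}^{\mathrm T}C_{ij},\qquad Q_i=\frac{1-\gamma}{\gamma}\sum_{j\in\mathcal N_i}Q_{ij},\qquad R_i=0.$$
Assumption 1 and (2) hold, and
$$J=\sum_{\{i,j\}\in\mathcal E}\Big(\frac{u_{i,h_i}^2+u_{j,h_j}^2}{\gamma}+2u_{i,h_i}u_{j,h_j}\chi_{ij}\Big).\tag{13}$$
Here $\chi_{ij}=1$ if $h_i=h_j$ and $\sigma_{ij}^{h_i}(a_i)=a_j$, and $\chi_{ij}=0$ otherwise. In particular, $W^*>0$.

Let $\bar u_h$ be the average of $(u_{i,h}+u_{j,h})/2$ over the edges, so that $\sum_h\bar u_h=1$. Call the network *planted at $h$* if system $h$ has value 1 and all other systems have value at most $L^{-2}$.

**Lemma 4.** *If the network is planted at $h$, then all admissible inputs satisfy*
$$W(u)\ge(L-1)^2\,\bar u_h^2\,\frac{1+\gamma}{1+1/L}\,W^*.$$

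*Proof.* Choose $h_i=h$ for all $i$, together with a labeling that satisfies system $h$. For $\gamma\le1$ and real $v,w$,
$$\gamma^{-1}(v^2+w^2)+2vw\ge2(\gamma^{-1}+1)\big((v+w)/2\big)^2.$$
Equation (13) and Jensen's inequality give $W(u)\ge2(\gamma^{-1}+1)|\mathcal E|\bar u_h^2$.

Next, let every agent put weight $0$ on $h$ and weight $1/(L-1)$ on each other coordinate. A cross term in (13) is then nonzero only on an edge satisfied in a system other than $h$. For any disturbance there are at most $|\mathcal E|/L$ such edges. Hence $W^*\le2(\gamma^{-1}+1/L)|\mathcal E|/(L-1)^2$. Divide the two bounds and use $\gamma\le1$. ∎

**Theorem 3.** *Let $\gamma\in(0,1]$ and $c<1+\gamma$.*

1. *For every $T$ and every $T$-local scheme, some network of the above form has $\mathbb EW(\pi)>cW^*$. The expectation is over the randomness of the scheme. The degree and the state dimension depend only on $\gamma$ and $c$.*
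2. *If $\gamma$ is rational and a deterministic polynomial-time algorithm returns admissible policies with $W(\pi)\le cW^*$ on all such networks, then P = NP.*

*Proof.* Fix $L\ge2$ such that
$$(1-1/L)^4\,\frac{1+\gamma}{1+1/L}>c.\tag{14}$$

**Local schemes.** We use random systems that look satisfiable locally, in the spirit of [16]. Let $q=2L^2$ and $D=\lceil q^2(1+\ln q)\rceil$. There are $D$-regular graphs of arbitrarily large girth [20]. Taking a bipartite double cover gives a $D$-regular bipartite graph with $M$ vertices and girth greater than $2T+2$.

Identify $[q]$ with $\mathbb Z_q$ and let $\sigma_{ij}^h(a)=a+c_{ij}^h$. Under the law $\mathbb P_0$, all shifts $c_{ij}^h$ are independent and uniform. The law $\mathbb P_h$ differs only in system $h$, where $c_{ij}^h=z_j-z_i$ for independent uniform labels $z_i$.

The edges incident to the vertices within distance $T$ of a given agent form a tree. On a tree, the differences $z_j-z_i$ are independent and uniform. Each agent's input therefore has the same distribution under $\mathbb P_h$ as under $\mathbb P_0$. Choose $h$ with $\mathbb E_0\bar u_h\ge1/L$. Then $\mathbb E_h\bar u_h\ge1/L$ as well.

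Under $\mathbb P_h$, the labeling $z$ satisfies system $h$. In any other system, a fixed labeling satisfies the $DM/2$ edges independently, each with probability $1/q$. By Hoeffding's inequality, it satisfies a fraction above $2/q=L^{-2}$ with probability at most $\exp(-DM/q^2)$. The network thus fails to be planted at $h$ with probability at most
$$Lq^M\exp(-DM/q^2)\le Le^{-M}\le L^{-2}.$$
Since $0\le\bar u_h\le1$, some network planted at $h$ has $\mathbb E\bar u_h\ge1/L-1/L^2$. Lemma 4, Jensen's inequality and (14) give $\mathbb EW(\pi)>cW^*$.

**Polynomial-time algorithms.** We use two published results.

- For every $\delta>0$ there are a constant $q$ and a polynomial-time map from Boolean formulas to systems on bipartite graphs with label set $[q]$. Satisfiable formulas are mapped to systems of value 1, and unsatisfiable formulas to systems of value at most $\delta$ [21], [22].
- Suppose that, for a constant $L$, a polynomial-time algorithm maps any $L$ formulas to a vector in $\{0,1\}^L$ different from their satisfiability vector. Then P = NP [23], [24].

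Given $L$ formulas, apply the first result with $\delta=L^{-2}$. Form the product of the resulting graphs: its vertices are $L$-tuples of vertices from the same side, and its edges are $L$-tuples of edges. Let system $h$ on the product copy the constraint of the $h$th coordinate. Its value equals the original value. Indeed, every original labeling lifts to the product, and fixing the other $L-1$ edges partitions the product edges into copies of the $h$th graph. The product has polynomial size because $L$ is constant.

Run the algorithm on the associated network and choose $h$ with $\bar u_h\ge1/L$. If formula $h$ were the only satisfiable one, the network would be planted at $h$. Lemma 4 and (14) would then give $W(u)>cW^*$, a contradiction. The $h$th unit vector therefore differs from the satisfiability vector, and the second result applies. ∎

**Remark 3.** The constant in Theorem 1(2) is also sharp. In the networks built from shifts, uniform inputs and uniform disturbances give $C_{ij}(b_i(1)+b_j(1))=0$. The local cost is then proportional to $u_{i,h_i}^2$, so these choices form an equilibrium with $\bar u_h=1/L$. On planted networks, Lemma 4 shows that its ratio approaches $1+\gamma$ as $L\to\infty$.

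## V. Illustrative Example

We compare three messages within the receding-horizon algorithm of [1], which makes one exchange per sampling instant and pads each broadcast with zeros. Consider two agents with
$$x_i^+=(u_i+d_i,\ d_i)^{\mathrm T},\qquad d_i\in[-1,2],\qquad |u_i|\le3N.$$
Let $N\ge5$ and $\eta=1/(10N)$, and take
$$Q_i=\mathrm{diag}(\eta,1),\qquad Q_{12}=\mathrm{diag}(1,0),\qquad R_i=\eta,\qquad P_i=Q_i+Q_{12}.$$
Triggering is periodic ($\bar H=1$), the delay is one step, and $\hbar\ge1$ is arbitrary. State and terminal constraints are large enough to be inactive. The consistency constraint of [1], which bounds the distance of new predictions from the previous broadcast, has radius at least 5.

Both agents use the same message rule. For worst-case messages, they always break ties toward the same endpoint of $[-1,2]$.

**Proposition 1.** *For all $t\ge N-2$ and all disturbances, the closed loop satisfies the bounds in Table I.*

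**Table I. Performance comparison.**

| Message | Magnitude of each input | Team stage cost |
|---|---|---|
| Worst-case trajectory | $\ge(3N-11)/4$ | $\ge(3N-11)^2/(80N)$ |
| Nominal trajectory | $\ge(3N-11)/4$ | $\ge(3N-11)^2/(80N)$ |
| Barycenter | $\le9/4$ | $<18$ |

*Proof.* We first omit the consistency constraint. The successor state does not depend on the current state, so the local problem separates over the stages. Each planned input minimizes
$$\rho u^2+\max_{d\in[-1,2]}\big[\eta(u+d)^2+d^2+(u+d-r)^2\big],$$
where $\rho\in\{\eta,\eta/\hbar\}$ and $r$ is the first coordinate of the neighbor's broadcast for the following stage. With $v=u+\frac12$, this equals, up to a constant,
$$\rho u^2+\eta v^2+(v-r)^2+3\big|(1+\eta)v+\tfrac12-r\big|.$$
At the kink $v=(r-\frac12)/(1+\eta)$, the derivative of the smooth part is $2\rho u-1$. If $|r|\le9(N-2)/4$, then at the kink $|\eta v|\le1/4$, $|u|<3N$ and $|2\rho u-1|\le3$. The kink is therefore the minimizer. Both endpoints of $[-1,2]$ are worst cases, and
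$$|u-(r-1)|=|\eta v|\le\tfrac14.\tag{15}$$

The two agents plan identical inputs. The input for time $t$ is planned at time $t-N+2$ against the zero reference $r_0=0$. It is then revised once per sampling instant. Thus $r_{k+1}=u(r_k)+\bar d_k$, where $\bar d_k$ is the disturbance value used in the message, and the applied input is $u(r_{N-2})$. Earlier inputs follow the same recursion with fewer steps.

For worst-case and nominal messages, $\bar d_k$ is a constant in $\{-1,0,2\}$. By (15) and induction, the increments $r_{k+1}-r_k$ have a fixed sign and magnitudes in $[3/4,9/4]$. Hence $|u(r_{N-2})|\ge\frac34(N-2)-\frac54$. The input costs $2\eta u^2$ give the stated bound on the stage cost.

For barycentric messages, stationarity in (5) gives $\rho u(r_k)+\eta r_{k+1}+r_{k+1}-r_k=0$. While $|r_k|\le1$, we have $|u(r_k)|\le9/4$ and $|r_{k+1}|\le17/4$. Therefore $|r_{k+1}-r_k|\le13\eta/2<1/N$, and $|r_k|\le1$ holds throughout. The team stage cost is at most $2\eta\big((9/4)^2+(17/4)^2\big)+8+9<18$.

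In every case, each coordinate of a predicted or measured state differs from the agent's previous broadcast by at most 3. Since $3\sqrt2<5$, the consistency constraint is inactive. ∎

Zero inputs also keep the team stage cost below 18. The loss of the first two messages is therefore unbounded over this family, in which $N\to\infty$ and $\gamma=1/(1+\eta)\to1$. Each exchange shifts the plans by a bounded amount, so the consistency constraint permits it, and a longer horizon gives these shifts more time to accumulate.

## VI. Conclusion

For uncertain linear agents with convex policy sets and symmetric quadratic coupling, one trajectory per message is enough to secure a constant worst-case performance ratio. Barycentric broadcasts with midpoint tracking give the factor $1+\gamma$ at equilibrium, relative to the best jointly designed local policies. For $\gamma<1$ they approach it asynchronously in a bounded number of rounds. Over this class of networks, richer messages cannot improve the guarantee in a bounded number of rounds.

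The guarantees concern a finite horizon and require negotiation before execution. Two questions remain open. One is whether a constant ratio holds for general plants with a single exchange per triggering instant. The other is whether a factor below $1+\gamma$ is attainable when all coupling weights are multiples of the identity.

## References

[1] H. Wei, K. Zhang, and Y. Shi, "Self-triggered min-max DMPC for asynchronous multi-agent systems with communication delays," arXiv:2106.05358, 2021.

[2] W. B. Dunbar and R. M. Murray, "Distributed receding horizon control for multi-vehicle formation stabilization," *Automatica*, vol. 42, 2006.

[3] M. Farina and R. Scattolini, "Distributed predictive control: A non-cooperative algorithm with neighbor-to-neighbor communication for linear systems," *Automatica*, vol. 48, 2012.

[4] D. Patra, T. Jain, and A. R. Hota, "Robust receding horizon games with additive uncertainty," arXiv:2607.04213, 2026.

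[5] D. Jia and B. H. Krogh, "Min-max feedback model predictive control for distributed control with communication," in *Proc. American Control Conf.*, 2002.

[6] G. Darivianakis, A. Georghiou, and J. Lygeros, "Decentralized decision making for networks of uncertain systems," arXiv:1803.07660, 2018.

[7] A. Gattami, B. Bernhardsson, and A. Rantzer, "Robust team decision theory," *IEEE Trans. Autom. Control*, vol. 57, 2012.

[8] Y. Nesterov, "Semidefinite relaxation and nonconvex quadratic optimization," *Optim. Methods Softw.*, vol. 9, 1998.

[9] M. Bougeret, J. Omer, and M. Poss, "Approximating optimization problems in graphs with locational uncertainty," arXiv:2206.08187, 2022.

[10] R. Radner, "Team decision problems," *Ann. Math. Statist.*, vol. 33, 1962.

[11] J. M. Danskin, *The Theory of Max-Min and Its Application to Weapons Allocation Problems*. Springer, 1967.

[12] A. Nedić, D. P. Bertsekas, and V. S. Borkar, "Distributed asynchronous incremental subgradient methods," *Stud. Comput. Math.*, vol. 8, 2001.

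[13] F. D. Brunner, W. P. M. H. Heemels, and F. Allgöwer, "Robust self-triggered MPC for constrained linear systems: A tube-based approach," *Automatica*, vol. 72, 2016.

[14] C. Liu, H. Li, J. Gao, and D. Xu, "Robust self-triggered min-max model predictive control for discrete-time nonlinear systems," *Automatica*, vol. 89, 2018.

[15] M. Bellare and P. Rogaway, "The complexity of approximating a nonlinear program," *Math. Program.*, vol. 69, 1995.

[16] M. Charikar, K. Makarychev, and Y. Makarychev, "Integrality gaps for Sherali–Adams relaxations," in *Proc. ACM STOC*, 2009.

[17] N. Linial, "Locality in distributed graph algorithms," *SIAM J. Comput.*, vol. 21, 1992.

[18] I. L. Glicksberg, "A further generalization of the Kakutani fixed point theorem, with application to Nash equilibrium points," *Proc. Amer. Math. Soc.*, vol. 3, 1952.

[19] P. O. M. Scokaert and D. Q. Mayne, "Min-max feedback model predictive control for constrained linear systems," *IEEE Trans. Autom. Control*, vol. 43, 1998.

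[20] P. Erdős and H. Sachs, "Reguläre Graphen gegebener Taillenweite mit minimaler Knotenzahl," *Wiss. Z. Martin-Luther-Univ. Halle-Wittenberg Math.-Natur. Reihe*, vol. 12, 1963.

[21] S. Arora, C. Lund, R. Motwani, M. Sudan, and M. Szegedy, "Proof verification and the hardness of approximation problems," *J. ACM*, vol. 45, 1998.

[22] R. Raz, "A parallel repetition theorem," *SIAM J. Comput.*, vol. 27, 1998.

[23] M. Ogihara, "Polynomial-time membership comparable sets," *SIAM J. Comput.*, vol. 24, 1995.

[24] R. Beigel, M. Kummer, and F. Stephan, "Approximable sets," *Inform. Comput.*, vol. 120, 1995.
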